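\documentclass{article}
\usepackage{amsmath,amssymb,theorem,latexsym}
\theorembodyfont{\itshape}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theorembodyfont{\rmfamily}
\newtheorem{Remark}{Remark}
\newtheorem{Proof}{Proof}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\avg}{\mathop{\mathrm{avg}}\nolimits}

\begin{document}
\title{The Cost of Accuracy in Filtering a Poisson State-Space Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate filters trade accuracy against computing time. We ask how much of
this trade is forced, in a standard model of neural decoding: a stable
$d$-dimensional Gaussian autoregression, observed through $3d$ Poisson neurons
with Gaussian random tuning parameters and rates proportional to $\gamma$.
Error is the root mean squared distance from the exact posterior mean, and cost
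is time per step, including any preprocessing. When $\gamma$ is a sufficiently
large power of $d$, Laplace's method is optimal among all randomized
algorithms. Specifically, for non-integer $r$, the least cost of error
$\gamma^{-r}$ has the same exponent in $d$ as the worst-case cost of counting
rooted subgraphs with $\lfloor r\rfloor$ independent cycles, where exponents
below that of matrix multiplication are not distinguished. This equivalence
needs no complexity hypothesis. In this regime, third-order accuracy costs
essentially no more than matrix multiplication, while any higher order is at
least as hard as detecting 4-cliques. When $\gamma$ is fixed, and assuming the
randomized exponential time hypothesis, error $d^{-r}$ requires time
$d^{cr/\log^2 r}$ for large $r$. The exponent of Monte Carlo is then optimal up
to a factor $O(\log^2r)$.

\noindent\textsc{Keywords}: Laplace's method, Bayesian filtering, average-case
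complexity, neural decoding
\end{abstract}

\section{Introduction}

To use a state-space model one must compute, at each time $t$, the mean of the
hidden state $x_t$ given the observations $y_{1:t}$. Outside the linear
Gaussian case this is done approximately, and approximations are compared by
the accuracy they deliver in a given time. Such comparisons rank the methods we
happen to have. In this article we compare those methods with all possible
algorithms, for the Poisson population model used in neural decoding (Brown et
al.\ 1998).

One family of methods simulates from the posterior. Simple particle filters can
need exponentially many particles in the dimension $d$ (Bengtsson, Bickel and
Li 2008), but log-concave posteriors can be sampled in polynomial time
(Lov\'asz and Vempala 2006). In either case, averaging draws to reach an error
$\varepsilon$ takes time proportional to $\varepsilon^{-2}$.

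A second family expands the posterior about its mode, in powers of a
concentration parameter $\gamma^{-1}$. Koyama, Castellanos P\'erez-Bolde,
Shalizi and Kass (2010) studied the {\em Laplace-Gaussian filter} (LGF), based
on the approximations of Tierney, Kass and Kadane (1989). With $N$ neurons,
they obtained error $O(\gamma^{-1})$ at cost $O(Nd^2)$ per step and error
$O(\gamma^{-2})$ at cost $O(Nd^3)$. They found both versions far faster than
equally accurate particle filters, and showed that their scheme cannot pass
second order. Other schemes can. High-dimensional Laplace expansions were
developed by Shun and McCullagh (1995) and justified to every order by
Katsevich and Katsevich (2026), and Kurisaki (2026) gave recursions for
small-noise expansions of the filter. The higher terms, however, involve larger
and larger tensors. This leaves open whether the growing cost belongs to the
expansions or to the filtering problem.

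We show that it belongs to the problem. Suppose first that $\gamma$ is a large
power of $d$. The term of order $\gamma^{-L}$ in Laplace's expansion is a sum
over graphs with $L$ independent cycles. We prove that {\em any} filter
accurate enough to resolve that term can be used to count the copies of every
such graph in an arbitrary network, at essentially the filter's own cost plus
that of matrix multiplication. The filter need only be accurate in mean square,
on random populations and on data drawn from the model. Together with the
matching upper bound, this identifies the cost exponent of each order with that
of a classical counting problem. Suppose next that $\gamma$ is fixed, so that
no expansion is available. A different reduction shows, under the randomized
exponential time hypothesis, that the exponent of simulation cannot be improved
by more than logarithmic factors. Both lower bounds count the time spent
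preprocessing the model parameters.

The closest earlier lower bounds are of other kinds. Those for log-concave
sampling concern a density given as a black box (Chewi et al.\ 2023). Musco et
al.\ (2018) reduced triangle detection to the accurate computation of
log-determinants and leverage scores in the worst case. Gamarnik and
K\i z\i lda\u g (2021) proved average-case hardness for the exact partition
function of a spin glass. We know of no earlier lower bound for computing a
log-concave posterior mean to inverse polynomial accuracy on data from its own
model. We borrow two ideas. One is polynomial interpolation from random to
arbitrary inputs (Lipton 1991; Aaronson and Arkhipov 2013), applied to clique
counting by Goldreich and Rothblum (2018) and Boix-Adser\`a, Brennan and
Bresler (2019). The other is that a linear combination of subgraph counts is as
hard as its hardest term (Curticapean, Dell and Marx 2017).

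Section \ref{sec:filter} describes the model and a Laplace filter of arbitrary
order. The results are stated in Section \ref{sec:theory} and interpreted for
decoding in Section \ref{sec:application}. Section \ref{sec:discussion}
discusses their limits. All proofs are in the appendix.

\section{The higher-order Laplace filter}\label{sec:filter}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
and $[n]=\{1,\ldots,n\}$. Limits are taken as $d\to\infty$.

\subsection{Model setup}\label{sec:model}

Fix rational constants $f\in(-1,1)$ and $w>0$. The state $x_t\in\mathbb R^d$
follows
\[
x_0=0,\qquad x_t=fx_{t-1}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,wI).
\]
There are $N=3d$ neurons, with parameters $\alpha_i\sim\mathcal N(0,1)$ and
$\beta_i\sim\mathcal N(0,I/d)$. All these variables are independent. Let $B$ be
the matrix with rows $\beta_i$, and let $\theta=(\alpha,B)$. Given $\theta$ and
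the states, the spike counts are independent, with
\[
y_{i,t}\sim\mathrm{Poisson}(\Lambda_i(x_t)),\qquad
\Lambda_i(x)=\gamma\exp(\alpha_i+\beta_i\cdot x).
\]
The filter knows $\theta$, and its target is $m_t=E[x_t|\theta,y_{1:t}]$.

This is the simulation model of Koyama et al.\ (2010), with $N$ proportional to
$d$ and with Gaussian tuning vectors in place of uniform unit vectors. We
consider two regimes: $\gamma=d^K$ for a fixed integer $K$, and $\gamma$ a
fixed positive rational.

\subsection{Algorithm}

A {\em pattern} is a connected multigraph $G$, loops allowed, with a
distinguished root vertex. Its {\em rank} is its number of independent cycles,
$|E(G)|-|V(G)|+1$. Let $k_v$ be the degree of vertex $v$, increased by one if
$v$ is the root. Let $\mathcal F_l$ be the set of patterns of rank $l$ in which
every $k_v\ge3$. Since $\sum_v(k_v-2)=2l-1$, these have at most $2l-1$ vertices
and $3l-2$ edges. For $g\in\mathbb R^n$ and a symmetric $n\times n$ matrix $R$,
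define a vector $P_l(g,R)$ by
\begin{equation}\label{eq:P}
P_l(g,R)_j=\sum_{G\in\mathcal F_l}c_G
\sum_{\substack{\phi:V(G)\to[n]\\ \phi(\mathrm{root})=j}}
\ \prod_{v}g_{\phi(v)}^{k_v-2}\prod_{uv\in E(G)}R_{\phi(u)\phi(v)} .
\end{equation}
The $c_G$ are the nonzero rational coefficients given by Wick's formula (see
the proof of Lemma \ref{lem:laplace}).

The filter with $L$ corrections, which has order $L+1$, acts at time $t$ as
follows.
\begin{enumerate}
\item (Window) Let $s=\min(t,\lceil\log^2d\rceil)$. Treat $x_{t-s}$ as zero,
and stack the last $s$ states in a vector $X$. Index the pairs (neuron, time)
by $j\in[sN]$. The negative log posterior is, up to a constant,
\[
V(X)=\tfrac12X^T\Omega X+\sum_j\{\Lambda_j(X)-y_j\,a_j\cdot X\},
\]
where $\Omega$ is the prior precision and $a_j$ is the tuning vector placed in
the block for the appropriate time.
\item (Mode) Find the minimizer $\hat X$ of $V$, and set
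\[
H=\nabla^2V(\hat X),\qquad g_j=\Lambda_j(\hat X)^{-1/2},\qquad
R_{jk}=a_j^TH^{-1}a_k/(g_jg_k).
\]
\item (Correction) Compute
\begin{equation}\label{eq:estimate}
\tilde X^{(L)}=\hat X+H^{-1}\sum_j\frac{a_j}{g_j}\sum_{l=1}^LP_l(g,R)_j .
\end{equation}
\item Report the last block of $\tilde X^{(L)}$, projected on the ball of
radius $d$.
\end{enumerate}

\subsection{Implementation}

The mode is found by Newton's method, started from the least-squares fit of
$\log(y_{i,t}/\gamma)-\alpha_i$ on $B$ at each time. If a calculation is
undefined or overruns its time limit, the filter reports zero.

The first two corrections are explicit. With $v_j=g_jR_{jj}$ and
$e=(v-Rv)/2$, we have $P_1=-v/2$ and
\begin{align}\label{eq:P2}
(P_2)_j={}&-\frac{g_je_j^2}{2}+\frac{g_j}{2}\sum_kR_{jk}^2g_ke_k
+\frac{g_j^2}{6}\sum_kR_{jk}^3g_k\nonumber\\
&-\frac{g_j}{4}\sum_{k,i}R_{jk}g_kR_{ki}^2g_iR_{ij}.
\end{align}
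For one neuron with count $y$ and a flat prior, these give the familiar
expansion $\log y-1/(2y)-1/(12y^2)$ of the posterior mean of the log rate.

\section{Theoretical Results}\label{sec:theory}

\subsection{Error and cost}

A {\em filter} is any randomized algorithm that receives $\theta$, to
$O(\log d)$ bits per entry with a constant of its own choosing, reads the
counts in order, and outputs estimates $\tilde x_t$. Its {\em error} is
\[
\sup_t\,(E|\tilde x_t-m_t|^2)^{1/2},
\]
where the expectation is over the parameters, the data and the algorithm. Its
{\em cost} is its largest running time for one step, on a random-access machine
with words of $O(\log d)$ bits. Preprocessing of $\theta$ is charged to the
first step. Bounds on error are required only for large $d$. Our lower bounds
use only $t=1$, so they also apply to the mean integrated squared error over
any fixed horizon.

The {\em counting problem} for a fixed pattern $G$ has as input an $n\times n$
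matrix $A_e$ of zeros and ones for each edge $e$. It asks for the $n$ numbers
\[
\#_G(j)=\sum_{\substack{\phi:V(G)\to[n]\\ \phi(\mathrm{root})=j}}
\ \prod_{e=uv}A_e(\phi(u),\phi(v)),\qquad j\in[n].
\]
Thus it asks for the number of copies of $G$ through each node of the root
class in a multipartite network. Let $\omega<2.38$ be the exponent of matrix
multiplication. Define $\kappa_L$ as the infimum of those $b\ge\omega$ for
which every pattern of rank at most $L$ can be counted in randomized time
$O(n^b)$, for all inputs.

\paragraph{The exponential time hypothesis}
Where we say so, we assume the {\em randomized exponential time hypothesis}
(rETH): for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$
variables in time $O(2^{cn})$. We use it only through the following result of
Marx (2010), in the form for fixed graphs given by Curticapean, D\"oring, Neuen
and Wang (2025). Their reduction from 3-SAT applies equally to randomized
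algorithms.
\begin{description}
\item[(M)] Under rETH there is $c_0>0$ such that, for every large $k$, some
graph $G_k$ with $k$ vertices and degrees at most 4 has this property: deciding
whether the input network contains a copy of $G_k$ is impossible in randomized
time $O(n^{c_0k/\log k})$.
\end{description}

\subsection{Main theoretical results}

All statements refer to the model of Section \ref{sec:model}.

\begin{Theorem}[accuracy of the Laplace filter]\label{thm:upper}
Let $\gamma=d^K$ with $K\ge3$, and fix $L\ge0$. The filter with $L$ corrections
has error at most $(d^2/\gamma)^{L+1}$. It can be run at cost $O(d^b)$ for
every $b>\kappa_L$.
\end{Theorem}

The expansion behind this theorem is classical. Our first main result is its
converse.

\begin{Theorem}[lower bound for large $\gamma$]\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $L\ge1$, and
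let $\gamma=d^K$ with $K\ge CL$. If any filter has error at most
$d^{-CL}\gamma^{-L}$ and cost $O(d^b)$, then $\max(b,\omega)\ge\kappa_L$.
\end{Theorem}

The two theorems together show that the optimal cost is a step function of the
accuracy demanded, and that Laplace's method attains every step.

\begin{Corollary}[optimality of Laplace's method]\label{cor:stairs}
Let $r>0$ be a non-integer, and let $\gamma=d^K$ with $K$ sufficiently large in
terms of $r$. The infimum of those $b\ge\omega$ for which some filter has error
at most $\gamma^{-r}$ and cost $O(d^b)$ equals $\kappa_{\lfloor r\rfloor}$.
The Laplace filter with $\lfloor r\rfloor$ corrections has this exponent.
\end{Corollary}

Indeed, with $L=\lfloor r\rfloor$, it suffices that $K\ge3$, $K(r-L)\ge CL$ and
$K(L+1-r)\ge2L+2$.

Our second main result concerns firing rates that do not grow with $d$.

\begin{Theorem}[lower bound for fixed $\gamma$]\label{thm:fixed}
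Assume rETH. There are constants $c>0$ and $r_0$ such that, for every fixed
$\gamma$ and every $r\ge r_0$, a filter with error at most $d^{-r}$ and cost
$O(d^b)$ must have
\[
b\ge c\,r/\log^2r .
\]
\end{Theorem}

For comparison, the posterior on the window is log-concave and can be sampled
in polynomial time (Lov\'asz and Vempala 2006). Averaging independent draws
gives error $d^{-r}$ with $b=2r+O(1)$.

\subsection{Computational cost}

It remains to evaluate $\kappa_L$. Let $\omega'$ be the exponent for
multiplying an $n^2\times n$ matrix by an $n\times n$ matrix. It satisfies
$3\le\omega'<3.26$ (Le Gall 2012).

\begin{Proposition}\label{prop:kappa}
(i) $\kappa_0=\kappa_1=\kappa_2=\omega$.
(ii) $\kappa_3\le\omega'$, and 4-cliques in graphs with $n$ nodes can be
detected in randomized time $O(n^b)$ for every $b>\kappa_3$.
(iii) As $L\to\infty$, $\kappa_L\le L/3+o(L)$. Under rETH,
$\kappa_L\ge cL/\log L$ for some $c>0$.
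\end{Proposition}

\section{Application to neural decoding}\label{sec:application}

With $N=3d$, the operation counts of Koyama et al.\ (2010) are of order $d^3$
for the first-order LGF and $d^4$ for the second-order LGF. This suggests that
each order costs another factor of $d$. Table \ref{tab:cost} gives the optimal
exponents.

\begin{table}[htbp]
\caption{Optimal cost exponents for error $\gamma^{-r}$}\label{tab:cost}
\begin{center}
\begin{tabular}{lll}
\hline\hline
Accuracy & Exponent & What is known about it\\ \hline
$r<3$ & $\omega$ & less than $2.38$\\
$3<r<4$ & $\kappa_3$ & between the 4-clique exponent and $\omega'<3.26$\\
$L<r<L+1$ & $\kappa_L$ & between $cL/\log L$ (under rETH) and $L/3+o(L)$\\
\hline
\end{tabular}
\end{center}
NOTE: $\gamma=d^K$ with $K$ large in terms of $r$. Exponents below $\omega$ are
counted as $\omega$.
\end{table}

The first three orders all come at the price of dense linear algebra. Even with
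ordinary matrix multiplication, Eq.\ (\ref{eq:P2}) gives a third-order filter
costing $d^3$ up to logarithmic factors. The barrier at second order is
therefore specific to the LGF.

A barrier that applies to every method appears after third order. The fastest
known algorithm for detecting 4-cliques has exponent $\omega'\ge3$ (Eisenbrand
and Grandoni 2004). In the regime of the table, a decoder that passed third
order with any smaller exponent would improve on that algorithm. If that
algorithm is optimal, the exponent for $3<r<4$ is exactly $\omega'$.

When each neuron fires only a few spikes per bin, Theorem \ref{thm:fixed}
applies. Under rETH, no decoder reaches error $\varepsilon$ in time polynomial
in $d$ and $\log(1/\varepsilon)$. This is so although the posterior is smooth
and strongly log-concave and the data are typical.

\section{Discussion}\label{sec:discussion}

For the random Poisson population model, the two standard approaches are each
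close to the best possible in their own regime. For large $\gamma$, Laplace's
method has the optimal exponent at every order, down to the exponent of matrix
multiplication. For fixed $\gamma$ and under rETH, simulation has the optimal
exponent up to logarithmic factors.

Several limits should be kept in mind. The results are asymptotic in $d$, and
they concern numerical errors far below the statistical error of the posterior
mean. They are therefore consistent with the finding of Koyama et al.\ (2010)
that first order is enough to estimate the state in their examples. The power
of $d$ required of $\gamma$ in Theorem \ref{thm:lower} is large, and our lower
bounds do not cover the range between it and fixed $\gamma$. Corollary
\ref{cor:stairs} is unconditional, but the numerical values of $\kappa_L$ for
$L\ge3$ are open questions about graph algorithms.

Finally, both reductions work by slightly varying the tuning parameters. They
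do not exclude a decoder that spends a very long time on one population and
then runs quickly. Whether such preprocessing helps is a natural next question.

\appendix

\section{Proofs of theorems}

A quantity is {\em negligible} if it is $O(d^{-A})$ for every $A$. In
expressions such as $d^{O(1)}$ and $d^{O(l)}$, the constant in the exponent is
absolute. Constant factors may depend on all fixed parameters. We use the fact
that the singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$,
lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$
(Davidson and Szarek 2001).

\begin{Remark}[precision]
We describe the algorithms with real numbers. On the good events defined below,
each numerical step is Lipschitz with a constant polynomial in $d$, so
$O(\log d)$ bits suffice. The positive definite matrices that we invert, or
whose square roots we take, have condition number $d^{o(1)}$. Power series
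therefore perform these operations in time $d^{\omega+o(1)}$. Gaussian and
Poisson variables can be simulated to any inverse polynomial accuracy in
polylogarithmic time. A simulated query to a filter has the same rounded input
as the ideal query unless an entry is extremely close to a rounding boundary.
We count that event as a failure of the filter. With enough working precision,
its probability under the model is below any prescribed power of $1/d$.
\end{Remark}

\subsection{Patterns}

The count $\#_G$ is linear in each matrix $A_e$. By binary expansion, a version
with signed $O(\log n)$-bit entries reduces to polylogarithmically many
instances with entries zero and one. Vertex weights can be absorbed into an
incident edge. Failure probabilities can be made negligible by repetition. We
use these facts without further comment.

Call a pattern {\em reduced} if it is a simple graph, its root has degree at
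least 2, and its other vertices have degree at least 3. A reduced pattern of
rank $l$ belongs to $\mathcal F_l$.

\begin{Lemma}\label{lem:reduce}
In time $n^{\omega+o(1)}$, the counting problem for a pattern of rank $L$ can
be either solved or converted to the weighted problem for a reduced pattern of
rank at most $L$.
\end{Lemma}

\begin{Proof}[Lemma \ref{lem:reduce}]
Replace a loop by a vertex weight, and parallel edges by their entrywise
product. Sum out a non-root vertex of degree 1 or 2 by a matrix product. If the
root has degree 1, delete it and make its neighbor the root; the original
answer is then recovered by a matrix-vector product. No step increases the
rank. The process ends at a single vertex or a reduced pattern. \hfill$\Box$
\end{Proof}

\begin{Proof}[Proposition \ref{prop:kappa}]
A reduced pattern of rank $l$ has $\sum_v(\deg v-2)=2l-2$, and hence at most
$2l-2$ non-root vertices. Being simple, it needs at least three of them. So
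there is none with $l\le2$, which proves (i).

For $l=3$, three non-root vertices force the complete graph $K_4$. Four force
$K_4$ with one edge subdivided by the root. In both cases it suffices to
compute, for all pairs $(a,b)$, a sum of the form
\[
\sum_{i,j}A_1(a,i)A_2(b,i)A_3(i,j)A_4(a,j)A_5(b,j),
\]
and then at most one square matrix product. The sum over $i$ is a product of an
$n^2\times n$ and an $n\times n$ matrix, and the sum over $j$ takes $O(n^3)$
operations. Thus $\kappa_3\le\omega'$. Counting $K_4$ with every $A_e$ equal to
the adjacency matrix of a graph detects its 4-cliques. This proves (ii).

For (iii), split each vertex of degree $k>3$ in a reduced pattern into a path
of $k-2$ vertices joined by identity matrices. The result has at most $2L-1$
vertices, of degree at most 3. Such a graph on $p$ vertices has pathwidth at
most $p/6+o(p)$ (Fomin and H\o ie 2006). Summing out the vertices along a path
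decomposition, and keeping the root, takes time $n^{L/3+o(L)}$. The lower bound
follows from (M), since each component of $G_k$ has rank at most $k+1$.
\hfill$\Box$
\end{Proof}

\subsection{The upper bound}

Let $\psi(g,s)=\sum_{k\ge3}g^{k-2}s^k/k!$.

\begin{Lemma}\label{lem:laplace}
Let $n,D\le d^{1+o(1)}$. Let $u_1,\ldots,u_n\in\mathbb R^D$ satisfy
$\sum_ju_ju_j^T\preceq(1-d^{-A})I$ for a fixed $A>0$, and let
$0<g_j\le\rho\le d^{-5/4}$. Suppose that $z$ has density proportional to
$\exp\{-|z|^2/2-\sum_j\psi(g_j,u_j\cdot z)\}$. Then, with
$R_{jk}=u_j\cdot u_k$,
\[
\Bigl|Ez-\sum_ju_j\sum_{l=1}^LP_l(g,R)_j\Bigr|
\le d^{1/2+o(1)}(d\rho)^{2L+1}+\mbox{negligible}.
\]
\end{Lemma}

\begin{Proof}[Lemma \ref{lem:laplace}]
Let $\nu$ be the law of $z$, let $\mathcal C_a=\{z:\max_j|u_j\cdot z|\le a\}$,
and put $a=\log d$. For complex $\zeta$ let
$W_\zeta(z)=\sum_j\psi(\zeta g_j,u_j\cdot z)$. Put $Z=1/(2n\rho a^3)$, which is
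at least 2 for large $d$. Then $|W_\zeta|\le1/2$ on $\mathcal C_a$ whenever
$|\zeta|\le Z$.

We first restrict to $\mathcal C_a$. The standard Gaussian measure of the
complement of $\mathcal C_{a/2}$ is negligible, and hence so is
$1-\nu(\mathcal C_{a/2})/\nu(\mathcal C_a)$. The potential of $\nu$ is
$d^{-A}$-strongly convex, with its minimum at zero. By Pr\'ekopa's theorem,
$\log\nu(\mathcal C_b)$ is concave in $b$. Therefore, for $b\ge a$,
\[
\nu(\mathcal C_a)/\nu(\mathcal C_b)\ge
\{\nu(\mathcal C_{a/2})/\nu(\mathcal C_a)\}^{2b/a}.
\]
Take $b=d^{A+1}$. Strong convexity makes $1-\nu(\mathcal C_b)$ negligible and
gives $E|z|^2\le Dd^A$. So conditioning on $\mathcal C_a$ changes $Ez$
negligibly.

With $E_0$ denoting standard Gaussian expectation, the conditional mean is
$\mu(1)$, where
\[
\mu(\zeta)=E_0[z\,e^{-W_\zeta};\mathcal C_a]\big/E_0[e^{-W_\zeta};\mathcal C_a].
\]
For $|\zeta|\le Z$ we have $\mathrm{Re}\,e^{-W_\zeta}>1/2$ on $\mathcal C_a$.
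Thus $\mu$ is analytic on this disc, and $|\mu|\le4\sqrt D$. By Cauchy's
estimate, $\mu(1)$ is within $8\sqrt D\,Z^{-(2L+1)}$ of the Taylor polynomial
of degree $2L$.

The coefficients of that polynomial change negligibly if the restriction to
$\mathcal C_a$ is dropped. They then become the coefficients of the formal
series
\[
\sum_{p\ge1}\frac{(-1)^p}{p!}\,\mathrm{cum}_0(z,W_\zeta,\ldots,W_\zeta),
\]
where the joint cumulant has $p$ copies of $W_\zeta$. By Wick's formula, a
joint cumulant of Gaussian monomials is a sum over connected pairings of their
factors. Each monomial $g_j^{k-2}(u_j\cdot z)^k$ becomes a vertex, and each
pair becomes an edge with weight $R_{jj'}$. The vertex paired with the leading
$z$ is the root and contributes $u_j$. The power of $\zeta$ is
$\sum_v(k_v-2)=2l-1$, where $l$ is the rank. Collecting the pairings that give
the same pattern defines $c_G$ and yields Eq.\ (\ref{eq:P}). All these pairings
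have the sign $(-1)^{|V(G)|}$, so $c_G\ne0$. \hfill$\Box$
\end{Proof}

\begin{Proof}[Theorem \ref{thm:upper}]
(i) We bound the effect of the window by the contraction argument of Whiteley
(2021). Given $y_{1:t}$, the states form a Markov chain. Its transition
densities from $x'$ are proportional to $\exp(-|x-fx'|^2/2w)\varphi(x)$, where
$\varphi$ is log-concave by Pr\'ekopa's theorem. For two starting points
$x',x''$, the potentials are $w^{-1}$-strongly convex, and their gradients
differ by the constant $f(x'-x'')/w$. Driving their Langevin diffusions with
the same noise shows that the two laws are within $|f||x'-x''|$ in Wasserstein
distance. Hence $E[x_t|\theta,x_{t-s},y_{t-s+1:t}]$ is $|f|^s$-Lipschitz in
$x_{t-s}$. Replacing $x_{t-s}$ by zero causes a mean squared error of at most
$f^{2s}dw/(1-f^2)$, and none when $s=t$. This is negligible, uniformly in $t$.

(ii) Let $X^*$ be the true states in the window. Except with negligible
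probability, uniformly in $t$, the singular values of $B$ lie in $[1/2,3]$, the
states in the window and $m_t$ have norm at most $d$, and for all $j$
\[
|\log(\Lambda_j(X^*)/\gamma)|\le(\log d)^{2/3},\qquad
|y_j-\Lambda_j(X^*)|\le\Lambda_j(X^*)^{1/2}\log d .
\]
On this event $|\nabla V(X^*)|\le d^{1/2+o(1)}\gamma^{1/2}$. On the unit ball
about $X^*$, the eigenvalues of $\nabla^2V$ are $\gamma d^{\pm o(1)}$ and the
third derivative has norm at most $\gamma d^{o(1)}$. It follows that
\begin{equation}\label{eq:mode}
|\hat X-X^*|\le d^{1/2+o(1)}\gamma^{-1/2}.
\end{equation}
The least-squares starting point obeys the same bound. Newton's method
therefore converges quadratically, and reaches any fixed power of $1/d$ in a
bounded number of steps.

(iii) Substitute $X=\hat X+H^{-1/2}z$ and $u_j=H^{-1/2}a_j/g_j$. The posterior
takes the form in Lemma \ref{lem:laplace}, with $\rho=\gamma^{-1/2}d^{o(1)}$.
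We may take $A=K+1$, because $\Omega\succeq(1-|f|)^2w^{-1}I$. Since
$\|H^{-1/2}\|\le\gamma^{-1/2}d^{o(1)}$, Eq.\ (\ref{eq:estimate}) is within
$d^{2L+3/2+o(1)}\gamma^{-L-1}$ of the posterior mean on the window. The
exceptional event contributes negligibly, because $|\tilde x_t|\le d$ and
$E|m_t|^4=O(d^2)$.

Finally, Eq.\ (\ref{eq:estimate}) needs linear algebra and a bounded number of
weighted counts, of rank at most $L$ and size $sN=d^{1+o(1)}$. \hfill$\Box$
\end{Proof}

\subsection{The lower bound for large $\gamma$}

We first show that a single pattern can be extracted from the sum
(\ref{eq:P}).

\begin{Lemma}\label{lem:isolate}
Let $G$ be a reduced pattern of rank $l$. Its counting problem of size $n$ can
be solved from a bounded number of evaluations of $P_l(h^*,R^*)$, each with
error $o(1)$. Here $h^*$ and the symmetric matrix $R^*$ have dimension
$n|V(G)|$ and bounded integer entries.
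\end{Lemma}

\begin{Proof}[Lemma \ref{lem:isolate}]
Take one class of $n$ indices for each vertex $v$ of $G$. Let $h^*$ equal a
variable $\eta_v$ on class $v$. For each edge $e=uv$, let the $(u,v)$ block of
$R^*$ be $z_eA_e$, and the $(v,u)$ block its transpose. All other blocks are
zero. For $j$ in the root class, consider the coefficient of
$\prod_v\eta_v^{k_v-2}\prod_ez_e$ in $P_l(h^*,R^*)_j$.

A term from a pattern $G'$ contributes only if its edges map bijectively to the
edges of $G$. Suppose that $p_v$ vertices of $G'$ fall in class $v$. Their
values of $k$ then sum to $k_v$, so the power of $\eta_v$ is $k_v-2p_v$. Hence
every $p_v=1$, and the map to classes is an isomorphism of rooted graphs. The
coefficient is therefore $c_G|\mathrm{Aut}(G)|\,\#_G(j)$, where
$\mathrm{Aut}(G)$ is the group of automorphisms fixing the root. We find it by
interpolation on a bounded integer grid, divide by the known constant, and
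round. \hfill$\Box$
\end{Proof}

\begin{Proof}[Theorem \ref{thm:lower}]
Let $b'=\max(b,\omega)$. We show by induction on $l\le L$ that all patterns of
rank at most $l$ can be counted in time $n^{b'+o(1)}$. For $l\le2$ this is
Proposition \ref{prop:kappa}(i). For the inductive step, let $\mathcal I$ be
the first $\lfloor d/2\rfloor$ neurons and $\mathcal J$ the others. By Lemmas
\ref{lem:reduce} and \ref{lem:isolate}, it suffices to evaluate $P_l(h^*,R^*)$
with error $o(1)$, for arbitrary bounded inputs indexed by $\mathcal I$.

(i) {\em Evaluation at a random point.} Draw $(\theta,x_1)$ from the model, and
put
\[
h_i=e^{-(\alpha_i+\beta_i\cdot x_1)/2},\qquad U=\diag(h)^{-1}B,\qquad
\Pi(U)=U(U^TU)^{-1}U^T .
\]
We claim that the filter lets us estimate
\[
\Psi(h,U)=U^TP_l(h,\Pi(U)).
\]
Draw $y_1$ and run the filter. By Markov's inequality,
$|\tilde x_1-m_1|\le d^{1-CL}\gamma^{-L}$ with probability $1-o(1)$. Compute
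$\tilde X^{(l-1)}$ for $t=1$, which the inductive hypothesis allows in time
$d^{b'+o(1)}$. Since $P_l$ is homogeneous of degree $2l-1$ in $g$,
\[
\gamma^{l-1}H(\tilde X^{(l)}-\tilde X^{(l-1)})=\hat U^TP_l(\hat h,R),
\qquad \hat h=\gamma^{1/2}g,\quad \hat U=\diag(\hat h)^{-1}B .
\]
On the event in the proof of Theorem \ref{thm:upper}, we have
$|\tilde X^{(l)}-m_1|\le(d^2/\gamma)^{l+1}$. By Eq.\ (\ref{eq:mode}), the
differences $\hat h-h$, $\hat U-U$ and $R-\Pi(U)$ are at most
$d^{O(1)}\gamma^{-1/2}$. The Lipschitz constant of $P_l$ on the relevant region
is $d^{O(l)}$. As $K\ge CL$, we conclude that with probability $1-o(1)$
\begin{equation}\label{eq:random}
\bigl|\gamma^{l-1}H(\tilde x_1-\tilde X^{(l-1)})-\Psi(h,U)\bigr|
\le d^{O(l)-CL/2}.
\end{equation}

(ii) {\em A path toward the given input.} Extend $h^*$ by zero on $\mathcal J$,
and put
\[
h_\sigma=(1-\sigma)h+\sigma h^*,\qquad
R_\tau=(1-\tau)\Pi(U)_{\mathcal{II}}+\tau R^* .
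\]
We construct a matrix whose projection has $R_\tau$ as its $\mathcal{II}$
block. Let $S=U_{\mathcal I}(U_{\mathcal J}^TU_{\mathcal J})^{-1}U_{\mathcal I}^T$.
Woodbury's identity gives $\Pi(U)_{\mathcal{II}}=S(I+S)^{-1}$. Let
$S_\tau=R_\tau(I-R_\tau)^{-1}$, and obtain $U_\tau$ from $U$ by replacing
$U_{\mathcal I}$ with $S_\tau^{1/2}S^{-1/2}U_{\mathcal I}$. Then
$\Pi(U_\tau)_{\mathcal{II}}=R_\tau$. Keeping $x_1$ fixed, the pair
$(h_\sigma,U_\tau)$ arises from the parameters
$\Phi_{\sigma,\tau}(\theta)=(\alpha',B')$ given by
\[
B'=\diag(h_\sigma)U_\tau,\qquad \alpha'=-2\log h_\sigma-B'x_1 .
\]
The map $\Phi_{0,0}$ is the identity.

Let $\mathcal G$ be the event that $\|B\|\le3$, the least singular values of
$B_{\mathcal I}$ and $B_{\mathcal J}$ are at least $1/5$, $|x_1|\le d$, and all
$|\log h_i|\le(\log d)^{2/3}$. It has probability $1-o(1)$. Suppose that
$\theta$ is within $d^{-2}$ of a point of $\mathcal G$, with the same $x_1$,
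and that $|\sigma|,|\tau|\le d^{-2}$. Since $\|R^*\|=O(d)$, the entries of
$h_\sigma$ and the eigenvalues of $U_{\mathcal J}^TU_{\mathcal J}$, $S$,
$R_\tau$ and $I-R_\tau$ are all $d^{\pm o(1)}$. Hence $\Phi$ is well defined
there, and its first two derivatives in $(\theta,\sigma,\tau)$ are at most
$d^{O(1)}$. None of these quantities involves $\gamma$.

(iii) {\em Nearby points are still typical.} Let $\delta=d^{-C_0}$ for a large
absolute constant $C_0$, and take
$\sigma,\tau\in\{0,\delta,\ldots,3l\delta\}$. By (ii), for each $x_1$ the map
$\Phi_{\sigma,\tau}-\mathrm{id}$ is bounded by $\delta d^{O(1)}$ on
$\mathcal G$. It is also Lipschitz there with a constant of the same form: use
the derivative bound for points closer than $d^{-2}$, and the uniform bound for
other points. The dimension of $\theta$ is $O(d^2)$, and the gradient of its
log density is $d^{O(1)}$ near $\mathcal G$. So, for large $C_0$, the map
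$\Phi_{\sigma,\tau}$ is injective on $\mathcal G$, has Jacobian $1+o(1)$, and
changes the density by a factor $1+o(1)$.

Let $p(\theta,x_1)$ be the conditional probability that Eq.\ (\ref{eq:random})
fails. A change of variables gives
\[
E[p(\Phi_{\sigma,\tau}(\theta),x_1);\mathcal G]\le2E[p(\theta,x_1)]=o(1).
\]
We run (i) at each of the boundedly many nodes, drawing fresh counts each time.
With probability $1-o(1)$, this gives every $\Psi(h_\sigma,U_\tau)$ with the
error in Eq.\ (\ref{eq:random}).

(iv) {\em Extrapolation.} For each $\tau$, the function
$\sigma\mapsto\Psi(h_\sigma,U_\tau)$ is a polynomial of degree at most $2l-1$.
Extrapolate it to $\sigma=1$. Every vertex in Eq.\ (\ref{eq:P}) carries a
positive power of its weight, so only indices in $\mathcal I$ survive. The
value obtained is
\[
(U_\tau)_{\mathcal I}^T\,P_l(h^*,R_\tau).
\]
The matrix $(U_\tau)_{\mathcal I}^T$ has full column rank, with singular values
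$d^{\pm o(1)}$, so we can solve for $P_l(h^*,R_\tau)$. This is a polynomial in
$\tau$ of degree at most $3l-2$. Extrapolating it to $\tau=1$ gives
$P_l(h^*,R^*)$.

By Lagrange's formula, the two extrapolations multiply the error by at most
$\delta^{-5l}d^{o(1)}$. The final error is $d^{O(l)-CL/2}$, which is $o(1)$ if
$C$ is large enough. The time used is $d^{b'+o(1)}$. \hfill$\Box$
\end{Proof}

\subsection{The lower bound for fixed $\gamma$}

Now $\gamma$ is fixed and $t=1$. Write $y=y_1$ and let $x^*$ be the true state.
Let $\pi$ be the posterior, and from here on let $x_j$ denote the $j$th
coordinate of a draw $x$ from $\pi$. The potential of $\pi$ is
\[
V(x)=|x|^2/2w-y\cdot Bx+\sum_i\Lambda_i(x).
\]
The plan is to differentiate the posterior mean numerically, in directions that
encode a constraint problem. Each assignment contributes a term to the
derivative. Assignments that violate many constraints contribute little, and
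those that violate only a few are cancelled exactly by averaging over a
Reed--Solomon code. We need two lemmas.

\begin{Lemma}\label{lem:moments}
If $\|B\|$, $|y|$ and $\sum_i\Lambda_i(0)$ are at most $d^{O(1)}$, then
$E_\pi(|x|+\sum_i\Lambda_i)^p\le d^{O(p)}$ for each fixed $p\ge1$.
\end{Lemma}

\begin{Proof}[Lemma \ref{lem:moments}]
Convexity and a dilation by 2 about the mode give
$E_\pi e^{(V-\min V)/2}\le2^d$. Also $\min V\le V(0)\le d^{O(1)}$, and
\[
|x|^2/4w+\sum_i\Lambda_i(x)\le V(x)+w|B^Ty|^2 .
\]
The claim follows. \hfill$\Box$
\end{Proof}

Call $(\theta,y)$ {\em typical} if $\|B\|\le3$ and
\[
\avg_iE_\pi\Lambda_i^p+\avg_jE_\pi|x_j|^p\le\log d
\]
for all positive integers $p$ up to a sufficiently large constant. A posterior
draw has the same joint law with $(\theta,y)$ as $x^*$, so the left side has
bounded expectation. Typicality therefore has probability $1-o(1)$. Suppose
that we have numbers $\bar\Lambda_i$ and $\bar x_j$ with
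\begin{equation}\label{eq:centre}
|\bar\Lambda_i-E_\pi\Lambda_i|\le1/d,\qquad|\bar x_j-E_\pi x_j|\le1/d .
\end{equation}

Let $x^1,\ldots,x^a$ be a bounded number of independent draws from $\pi$. A
{\em slot} carries a uniformly random index $j$, of a neuron or of a
coordinate, and a factor $\prod_{\ell\le a}Q_{\ell,j}(x^\ell)$. Each
$Q_{\ell,j}$ is a fixed polynomial in $(\Lambda_j,\bar\Lambda_j)$ or in
$(x_j,\bar x_j)$, according to the type of slot. We also allow the posterior
mean of such a polynomial, or the polynomial minus its mean. Indices of
different slots are independent. A slot is {\em light} if, for some $\ell$,
$|E_\pi Q_{\ell,j}|\le1/d$ for all $j$.

\begin{Lemma}\label{lem:light}
Fix a typical $(\theta,y)$, and assume Eq.\ (\ref{eq:centre}). Let $Y$ be the
expectation, over the draws, of the product of the factors of a bounded number
of slots. If $u$ of these are light, the mean of $Y^2$ over the indices is at
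most $d^{-u/2+o(1)}$.
\end{Lemma}

\begin{Proof}[Lemma \ref{lem:light}]
Write $Y^2$ as an expectation over $2a$ independent draws, and average over the
indices first. This gives the expectation of a product with one average over
$j$ for each slot. By typicality, and the inequalities of Jensen and H\"older,
each average has $L^p$ norm $d^{o(1)}$, where $p\ge2$ is a constant no smaller
than the number of slots.

For a light slot the average has the form $\avg_jc_jQ_j(x)$, where the $c_j$
depend only on the other draws and $|E_\pi Q_j|\le1/d$. Since
$\nabla^2V\succeq w^{-1}I$, the law $\pi$ satisfies a logarithmic Sobolev
inequality. It follows that
\[
\|F-E_\pi F\|_p\le\sqrt{pw}\,\bigl\|\,|\nabla F|\,\bigr\|_p
\]
(Aida and Stroock 1994). Apply this to $F=\sum_jc_jQ_j$, conditionally on the
other draws. As $\|B\|\le3$, we have
$|\nabla F|^2\le9\sum_jc_j^2(Q_j')^2$, where the prime denotes the derivative
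in $\beta_j\cdot x$ or in $x_j$. So the average for a light slot has $L^p$ norm
at most $d^{-1/2+o(1)}$. H\"older's inequality completes the proof.
\hfill$\Box$
\end{Proof}

\begin{Proof}[Theorem \ref{thm:fixed}]
Let $k=\lfloor r/C_3\rfloor$, for a large absolute constant $C_3$. We use the
filter to solve the problem in (M). Put
\[
u=\lfloor c_0k/(4\log k)\rfloor,\qquad \lambda=\lceil416k/u\rceil=O(\log k),
\qquad d=n^\lambda .
\]

(i) {\em The constraint problem.} Treat each component of $G_k$ separately.
Remove leaves repeatedly, deleting the values of the neighbor that cannot be
extended. If only one vertex remains, the problem is solved. Otherwise split
each vertex of degree 4 into two vertices of degree 3, constrained to be equal.
Then subdivide every edge by a new vertex whose values are the allowed pairs.

We now have a connected graph with degrees 2 and 3. Each vertex $v$ has a set
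$\Sigma_v$ of at most $n^2$ values, and each half-edge $p$ at $v$ has a label
map $\ell_p:\Sigma_v\to[n]$. We must decide whether values can be chosen so
that the two halves of every edge have equal labels. Attach one further
half-edge, with a constant label, to a vertex of degree 2. Regard it as one
half of an extra edge, whose other half we call the {\em output leg}. The
number $M$ of half-edges, without the output leg, is at most $13k$.

An {\em assignment} $a=(a_p)$ gives each half-edge its own value in the set
$\Sigma_v$ of its vertex. The constraints are equality of labels along each
ordinary edge, and one or two equalities at each vertex stating that its
half-edges have the same value. Identify values and labels with elements of
$\mathbb F_q$, for a prime $q\in[n^2,2n^2]$. Number the constraints by
$\iota=1,2,\ldots$, and let $D_\iota(a)$ be the difference between the two
sides of constraint $\iota$.

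(ii) {\em The instance.} Draw $(\theta,x^*,y)$ from the model. Let
$\theta^\circ=\theta+d^{-C_1}\zeta$, with $\zeta$ standard Gaussian. Let
$\mathcal G$ be the event that $(\theta,y)$ is typical, $|x^*|\le d$,
$|\zeta|\le2d$, and for all $i$
\[
y_i\le d,\qquad |\alpha_i|+|\beta_i\cdot x^*|\le(\log d)^{2/3}.
\]
It has probability $1-o(1)$. Using only $(\theta^\circ,y)$ and fresh random
bits, estimate the posterior means of all $\Lambda_i$ and $x_j$ at
$\theta^\circ$ to within $1/(2d)$. By Lemma \ref{lem:moments} and log-concave
sampling (Lov\'asz and Vempala 2006), this takes time $d^{O(1)}$ and succeeds
with probability $1-o(1)$. We truncate the estimates to size $d^{O(1)}$. The
same lemma bounds the derivatives of these means in $\theta$ by $d^{O(1)}$. So
the estimates satisfy Eq.\ (\ref{eq:centre}) if the absolute constant $C_1$ is
large.

Give each pair (vertex $v$, value $a$) an independent uniform neuron $i(v,a)$.
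These neurons are distinct with probability $1-o(1)$, since $n^4=o(d)$. Give
each pair (edge $e$, label $\ell$) an independent uniform coordinate
$j(e,\ell)$. These pairs are our slots. For a half-edge $p$ of $e$, put
$\xi_{p,a}(x)=x_j-\bar x_j$, with $j=j(e,\ell_p(a))$. Let $j_0$ be the
coordinate of the extra edge.

(iii) {\em The derivative.} Take real weights $|c_{p,a}|\le1$ and variables
$z=(z_p)$. For $i=i(v,a)$ let
\[
\Delta_i(x)=\sum_{p\ \mathrm{at}\ v}z_pc_{p,a}\xi_{p,a}(x),
\]
and let $\Delta_i=0$ for the other neurons. Define
\begin{equation}\label{eq:tilt}
\pi_z(x)\propto\pi(x)\prod_i
\exp\{\bar\Lambda_i\Delta_i(x)-\Lambda_i(x)(e^{\Delta_i(x)}-1)\}.
\end{equation}
Each $\Delta_i$ is affine in $x$. Put
$x^\circ=w\sum_i(\bar\Lambda_i-y_i)\nabla\Delta_i$. Completing the square shows
that $\pi_z$ is the translate by $x^\circ$ of the posterior for the same counts
$y$ and the parameters
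\begin{equation}\label{eq:query}
\beta_i'=\beta_i+\nabla\Delta_i,\qquad
\alpha_i'=\alpha_i+\Delta_i(0)+\beta_i'\cdot x^\circ .
\end{equation}

Let $T(c)$ be the mixed derivative of $E_{\pi_z}x_{j_0}$ at $z=0$, taken once
in each $z_p$. It is multilinear in the weights:
\[
T(c)=\sum_aY(a)\prod_pc_{p,a_p}.
\]
To describe $Y(a)$, note that the derivatives in $\Delta_i$, at zero, of the
$i$th factor of Eq.\ (\ref{eq:tilt}) are
\[
F_i^{(1)}=\bar\Lambda_i-\Lambda_i,\quad
F_i^{(2)}=(F_i^{(1)})^2-\Lambda_i,\quad
F_i^{(3)}=(F_i^{(1)})^3-3F_i^{(1)}\Lambda_i-\Lambda_i .
\]
By the formula for cumulants in terms of moments, $Y(a)$ is a sum over
partitions of the half-edges and the output leg. A partition with $h$ blocks
has coefficient $(-1)^{h-1}(h-1)!$ and contributes one posterior expectation
for each block. That expectation contains a factor $\xi_{p,a_p}$ for each
half-edge in the block, and $x_{j_0}-\bar x_{j_0}$ for the output leg. It also
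contains $F^{(m)}_{i(v,a')}$ whenever exactly $m\ge1$ half-edges of the block
lie at $v$ and have value $a'$. With one draw for each block, every term has
the form in Lemma \ref{lem:light}. We use this formula to define $Y(a)$ even
when the chosen neurons are not distinct.

(iv) {\em Assignments with many violations.} A violated edge gives a coordinate
slot that is used exactly once. A vertex with unequal values gives a neuron
slot that is used exactly once, because its degree is at most 3. Such slots are
light, by Eq.\ (\ref{eq:centre}). An assignment with more than $u$ violations
thus has at least $u/2$ light slots, and Lemma \ref{lem:light} bounds the $L^2$
norm of $Y(a)$ by $d^{-u/8+o(1)}$. There are at most $n^{26k}\le d^{u/16}$
assignments. For large $k$, with probability $1-o(1)$,
\begin{equation}\label{eq:junk}
\sum_{a\ \mathrm{with\ more\ than}\ u\ \mathrm{violations}}|Y(a)|\le1/d .
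\end{equation}

(v) {\em A satisfying assignment.} Fix an $a$ with no violations, if there is
one. The graph is connected, so a partition with two or more blocks splits an
edge or a vertex. Some block then contains exactly one of its two or three
members, which makes its slot light. In the term with a single block, write the
factor of each slot as its mean plus a centred remainder. Lemma \ref{lem:light}
then gives, with probability $1-o(1)$,
\[
Y(a)=\prod_vE_\pi F^{(\deg v)}_{i(v,a_v)}\
\prod_eE_\pi(x_{j_e}-\bar x_{j_e})^2+O(d^{-1/5}),
\]
where $j_e$ is the coordinate used by edge $e$, and the extra edge is included.

By the Cram\'er--Rao inequality,
$\mathrm{Var}_\pi(x_j)\ge1/E_\pi\partial_j^2V$. Typicality bounds
$\avg_jE_\pi\partial_j^2V$ by $O(\log d)$. So the edge factors are at least
$(\log d)^{-2}$ with probability $1-o(1)$.

For the vertex factors, condition on $\alpha_i\in[-A-1,-A]$. The conditional
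expectations of $E_\pi\Lambda_i^{-1}$ and $E_\pi(\Lambda_i^2+\Lambda_i^3)$ are
prior moments. For large $d$ they are at most $C'e^A$ and $C'e^{-2A}$, with
$C'$ depending only on $\gamma$ and $w$. By the inequalities of Markov and
Jensen, with conditional probability at least $1/2$,
\[
E_\pi\Lambda_i\ge e^{-A}/(4C'),\qquad
E_\pi(\Lambda_i^2+\Lambda_i^3)\le4C'e^{-2A}.
\]
Call such a neuron {\em quiet}. For $m=2,3$, the polynomial
$F_i^{(m)}+\Lambda_i$ has only terms of degree 2 and 3 in
$(\Lambda_i,\bar\Lambda_i)$. Hence, if $A$ is a large constant,
$|E_\pi F_i^{(m)}|$ is bounded away from zero for quiet neurons. The expected
fraction of quiet neurons is at least a positive constant. By Jensen's
inequality, so is the probability that all the neurons $i(v,a_v)$ are quiet.
Thus $|Y(a)|\ge d^{-o(1)}$ with probability bounded away from zero.

(vi) {\em Cancelling the remaining assignments.} Draw independent random signs
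$\varsigma_{p,a}$. For each polynomial $\chi$ of degree less than $u$ over
$\mathbb F_q$, the expression
\[
\prod_p\varsigma_{p,a_p}\cdot
\exp\Bigl\{\frac{2\pi\sqrt{-1}}{q}\sum_\iota\chi(\iota)D_\iota(a)\Bigr\}
\]
factors as $\prod_pc_{p,a_p}$, with complex weights of modulus one. By
multilinearity, the corresponding $T(c)$ is a combination of $2^M$ values with
real weights. Let $\bar T$ be its average over all $q^u$ polynomials. The
average retains exactly those assignments for which
$\sum_\iota\iota^mD_\iota(a)=0$ for $m=0,\ldots,u-1$. Vandermonde matrices are
invertible, so such an assignment has either no violations or more than $u$.

If there is no satisfying assignment, Eq.\ (\ref{eq:junk}) gives
$|\bar T|\le1/d$ with probability $1-o(1)$. If $a$ is satisfying, then $\bar T$
is a multilinear polynomial in the signs, with coefficient $Y(a)$ on the
monomial $\prod_p\varsigma_{p,a_p}$. For a random sign $\varsigma$ we have
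$|\varsigma b_1+b_2|\ge|b_1|$ with probability at least $1/2$. Applying this to
the $M$ signs in turn gives $|\bar T|\ge|Y(a)|$ with probability at least
$2^{-M}$. So the test $|\bar T|>d^{-1/2}$, repeated independently a bounded
number of times, decides the problem.

(vii) {\em Computing $T(c)$ with the filter.} By polarization, $T(c)$ is a
fixed linear combination of the $M$th derivatives at zero of the functions
$\tau\mapsto E_{\pi_{\tau e}}x_{j_0}$, for $e\in\{-1,1\}^M$. Let
$\delta=d^{-C_2}$, for a large absolute constant $C_2$. On $[0,2M\delta]$, the
$m$th derivative of such a function is a sum of joint cumulants of $x_{j_0}$
and derivatives of the log of Eq.\ (\ref{eq:tilt}), of total order $m$. By
Eq.\ (\ref{eq:query}) and Lemma \ref{lem:moments}, it is at most $d^{O(m)}$.

Suppose that the values at $0,\delta,\ldots,2M\delta$ are known to within
$d^{-r/2}$. Polynomial interpolation gives the $M$th derivative with error
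\[
O(\delta^{M+1}d^{O(M)}+\delta^{-M}d^{-r/2}).
\]
This is $O(d^{-1})$ if first $C_2$ and then $C_3$ are chosen large.

We obtain those values by running the filter on the parameters
(\ref{eq:query}) and the counts $y$. To see that it succeeds, condition on
$x^*$, $y$, $\theta^\circ$ and the auxiliary random choices, other than those
made inside the filter. This fixes $\bar\Lambda$ and $\bar x$, which is why
they were computed from $\theta^\circ$. Each query is then the image of
$\theta$ under a fixed affine map of determinant one, which moves points of
$\mathcal G$ by at most $\delta d^{O(1)}$. Within that distance of
$\mathcal G$, the log conditional density of $\theta$ has gradient at most
$d^{O(1)}$. For large $C_2$, the map therefore changes the density by a factor
of at most 2.

By a change of variables and Markov's inequality, the probability that
$\mathcal G$ holds and a given query has error above $d^{-r/2}$ is
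$O(d^{-r})$. There are $O(q^u)=o(d^r)$ queries, so all succeed with probability
$1-o(1)$.

(viii) {\em Running time.} The whole procedure takes time
$O(n^{2u}d^{\max(b,C_4)})$, for an absolute constant $C_4$. By (M),
\[
2u+\lambda\max(b,C_4)\ge c_0k/\log k .
\]
Since $2u\le c_0k/(2\log k)$ and $\lambda=O(\log k)$, we obtain
$b\ge c'k/\log^2k$ for large $k$. As $k=\lfloor r/C_3\rfloor$, this proves the
theorem. \hfill$\Box$
\end{Proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aaronson, S., and Arkhipov, A. (2013), ``The computational complexity of
linear optics,'' {\em Theory of Computing}, 9, 143--252.
\item Aida, S., and Stroock, D. (1994), ``Moment estimates derived from
Poincar\'e and logarithmic Sobolev inequalities,'' {\em Mathematical Research
Letters}, 1, 75--86.
\item Bengtsson, T., Bickel, P., and Li, B. (2008), ``Curse-of-dimensionality
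revisited: collapse of the particle filter in very large scale systems,''
{\em IMS Collections}, 2, 316--334.
\item Boix-Adser\`a, E., Brennan, M., and Bresler, G. (2019), ``The
average-case complexity of counting cliques in Erd\H os--R\'enyi hypergraphs,''
{\em Proceedings of FOCS}.
\item Brown, E. N., Frank, L. M., Tang, D., Quirk, M. C., and Wilson, M. A.
(1998), ``A statistical paradigm for neural spike train decoding applied to
position prediction from ensemble firing patterns of rat hippocampal place
cells,'' {\em Journal of Neuroscience}, 18, 7411--7425.
\item Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023),
``Query lower bounds for log-concave sampling,'' {\em Proceedings of FOCS}.
\item Curticapean, R., Dell, H., and Marx, D. (2017), ``Homomorphisms are a
good basis for counting small subgraphs,'' {\em Proceedings of STOC}.
\item Curticapean, R., D\"oring, S., Neuen, D., and Wang, J. (2025), ``Can you
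link up with treewidth?'' {\em Proceedings of STACS}.
\item Davidson, K. R., and Szarek, S. J. (2001), ``Local operator theory,
random matrices and Banach spaces,'' in {\em Handbook of the Geometry of Banach
Spaces}, Vol.\ 1, 317--366.
\item Eisenbrand, F., and Grandoni, F. (2004), ``On the complexity of fixed
parameter clique and dominating set,'' {\em Theoretical Computer Science}, 326,
57--67.
\item Fomin, F. V., and H\o ie, K. (2006), ``Pathwidth of cubic graphs and
exact algorithms,'' {\em Information Processing Letters}, 97, 191--196.
\item Gamarnik, D., and K\i z\i lda\u g, E. C. (2021), ``Computing the
partition function of the Sherrington--Kirkpatrick model is hard on average,''
{\em Annals of Applied Probability}, 31, 1474--1504.
\item Goldreich, O., and Rothblum, G. N. (2018), ``Counting $t$-cliques:
worst-case to average-case reductions and direct interactive proof systems,''
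{\em Proceedings of FOCS}.
\item Katsevich, A., and Katsevich, A. (2026), ``High-dimensional Laplace
asymptotics up to the concentration threshold,'' arXiv:2602.23151.
\item Koyama, S., Castellanos P\'erez-Bolde, L., Shalizi, C. R., and Kass,
R. E. (2010), ``Approximate methods for state-space models,'' {\em Journal of
the American Statistical Association}, 105, 170--180.
\item Kurisaki, M. (2026), ``Finite-dimensional recursions for small-noise
expansions in nonlinear filtering,'' arXiv:2609.18229.
\item Le Gall, F. (2012), ``Faster algorithms for rectangular matrix
multiplication,'' {\em Proceedings of FOCS}.
\item Lipton, R. J. (1991), ``New directions in testing,'' in {\em Distributed
Computing and Cryptography}, 191--202.
\item Lov\'asz, L., and Vempala, S. (2006), ``Fast algorithms for logconcave
functions: sampling, rounding, integration and optimization,''
{\em Proceedings of FOCS}.
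\item Marx, D. (2010), ``Can you beat treewidth?'' {\em Theory of Computing},
6, 85--112.
\item Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., and Woodruff, D. P.
(2018), ``Spectrum approximation beyond fast matrix multiplication: algorithms
and hardness,'' {\em Proceedings of ITCS}.
\item Shun, Z., and McCullagh, P. (1995), ``Laplace approximation of high
dimensional integrals,'' {\em Journal of the Royal Statistical Society B}, 57,
749--760.
\item Tierney, L., Kass, R. E., and Kadane, J. B. (1989), ``Fully exponential
Laplace approximations to expectations and variances of nonpositive
functions,'' {\em Journal of the American Statistical Association}, 84,
710--716.
\item Whiteley, N. (2021), ``Dimension-free Wasserstein contraction of
nonlinear filters,'' {\em Stochastic Processes and their Applications}, 135,
31--50.
\end{list}

\end{document}
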